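# Optimal Error Exponents of Codes with Sparse Generating Matrices and Growing Lists over Binary-Input Symmetric Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Makhdoumi Kakhaki et al. observed numerically that sparser generating matrices have smaller error exponents, and asked for an analytical derivation. We show that this trade-off holds for every matrix and persists under list decoding. Consider a binary-input symmetric channel $W$ with finite output alphabet, a rate $R$ strictly between zero and capacity, and a fixed density $0<\rho\le 1/2$. If the list size satisfies $n^{j-1}\ll L\ll n^j$ for an integer $j\ge1$, the best error exponent is exactly

$$\min\Big\{E_{sp}(R),\ -\ln\sum_y W(y|0)^{1-s}W(y|1)^{s}\Big\},\qquad s=\frac{1-(1-2\rho)^j}{2},$$

where $E_{sp}$ is the sphere-packing exponent. Random Bernoulli matrices attain it. No encoder of the same density, linear or not, exceeds it.

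The same formula holds with $s=(1-e^{-2\kappa})/2$ when $\rho\to0$, $\rho n\to\infty$ and $\ln L\sim\kappa\rho^{-1}\ln(\rho n)$ for a constant $\kappa>0$. For ordinary decoding at fixed density and at rates above the critical rate, the exponent is the minimum of $E_{sp}(R)$ and $\rho$ times the Bhattacharyya distance. We also find the order of the smallest list against adversarial errors, away from a discrete set of radii. On the erasure channel with $\rho n\to\infty$, we find the exponent for all growing subexponential lists.

## I. Introduction

Below the capacity of a discrete memoryless channel, the error probability of the best codes decays exponentially in the block length $n$. The exponent is at most the sphere-packing exponent $E_{sp}(R)$, even if the decoder may output a list of subexponential size [1]. For ordinary decoding this bound is attained above the critical rate [2]. With a list that grows arbitrarily slowly, it is attained at all rates [2], [3]. These results put no constraint on the encoder.

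In [4], random generating matrices with an arbitrarily small constant density $\rho$ of ones were shown to achieve the capacity of the Binary Symmetric Channel (BSC). The plots in that paper indicate that the error exponent decreases with $\rho$, and deriving this trade-off was left open.

Later work mostly concerned capacity.

- In [5], logarithmically many ones per message bit were shown to be necessary and sufficient.
- Polar-based codes with sublinear weights were constructed in [6], which also points out that [4] gives no speed of decay.
- Systematic Bernoulli matrices were shown to achieve capacity in bit error rate [7], under list decoding [8], and in block error rate [9]. Lower bounds from light codewords appear in [7], [9].

For sparse *parity-check* matrices, list-decoding capacity was established in [10]. We know of no earlier determination of the best list decoding exponent, or of the best list size, under a constraint on the density of the generating matrix.

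In this paper, we prove a lower bound on the error probability of every sparse encoder and show that the matrices of [4] meet it. Such an encoder maps neighboring messages to nearby codewords, so one might expect a short list to remove the loss. On the Binary Erasure Channel (BEC) at fixed density, any growing list does remove it. On the BSC, the exponent is a staircase function of $\ln L/\ln n$. Each step is a multiple of a Rényi divergence whose *order* is set by the density. The answer is exact at all rates below capacity, including those below the critical rate.

The proofs use several known ideas. Testing a message against its neighbors comes from [5]. The change of measure to a geometric mean comes from zero-rate converses [1], [11]. Separating light and heavy messages follows [7], [9]. We also adapt the linear independence argument of Zyablov and Pinsker [12], and we use the extraction of a spread subfamily from the theory of sunflowers [13], [14]. The main new step is Lemma 3. It shows that every long list contains a subfamily whose average codeword is close to one codeword passed through a BSC.

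Section II fixes the notation. Section III treats the BSC and general symmetric channels, Section IV treats the BEC, and Section V lists what remains open. The proofs are in the appendices.

## II. Preliminaries

The channel $W$ is memoryless, with input alphabet $\{0,1\}$ and finite output alphabet $\mathcal Y$. It is symmetric: $W(y|1)=W(\pi(y)|0)$ for an involution $\pi$ of $\mathcal Y$. Its capacity satisfies $0<C<1$. Rates are in bits and exponents are in nats.

We fix $0<R<C$ and put $k=\lfloor Rn\rfloor$. The message is uniform on $\{0,1\}^k$. An $n\times k$ generating matrix $\mathbf A$ encodes $x$ as $\mathbf Ax$ over $\mathbb{GF}(2)$. We write $|u|$ for Hamming weight and $V_j=\sum_{i\le j}\binom ki$.

**Definition 1.** Let $f:\{0,1\}^k\to\{0,1\}^n$ be any encoder, and suppose its $r$th output depends on $d_r$ message bits. The *density* of $f$ is $\sum_r d_r/(nk)$. For a matrix, this is the fraction of ones. A *Bernoulli($\rho$) matrix* has independent entries, each equal to one with probability $\rho$.

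**Definition 2.** The list error probability $p_e(f,L)$ is the smallest probability, over decoders that output at most $L$ messages, that the transmitted message is not among them.

**Definition 3.** For $0\le s\le1$, $t\ge0$ and $j\ge1$, let

$$\mu(s)=-\ln\sum_{y\in\mathcal Y_+}W(y|0)^{1-s}W(y|1)^s,\qquad s_j(t)=\frac{1-\max(1-2t,0)^j}{2},$$

where $\mathcal Y_+=\{y:W(y|0)W(y|1)>0\}$. We write $s_j=s_j(\rho)$, $s_0=0$ and $\beta=\mu(1/2)$.

The function $\mu$ is continuous, nonnegative, concave and symmetric about $1/2$. Hence it is nondecreasing on $[0,1/2]$. The number $\beta$ is the Bhattacharyya distance. The function $s_j(t)$ is concave and nondecreasing in $t$.

We also use Gallager's function

$$E_0(\lambda)=-\ln\sum_y\Big(\tfrac12W(y|0)^{\frac1{1+\lambda}}+\tfrac12W(y|1)^{\frac1{1+\lambda}}\Big)^{1+\lambda}.$$

The supremum of $E_0(\lambda)-\lambda R\ln2$ over $\lambda\ge0$ is $E_{sp}(R)$, and its maximum over $0\le\lambda\le1$ is $E_r(R)$. Both are finite and continuous for $R>0$ and positive for $R<C$. They agree for $R\ge R_{crit}$ [2].

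The density $\rho\in(0,1/2]$ and the list size $L$ may depend on $n$. In Theorems 3–5 and 7, the symbol $p_e$ stands for **either** of the following, and the statement holds for both:

- the minimum of $p_e(f,L)$ over all encoders of density at most $\rho$;
- $p_e(\mathbf A,L)$ for a Bernoulli($\rho$) matrix, with limits taken in probability.

The second case concerns typical matrices, not the ensemble average.

## III. Binary Symmetric Channel and Other Symmetric Channels

### A. Channel Modeling

For the BSC with cross-over probability $0<\epsilon<1/2$,

$$\mu(s)=-\ln\big(\epsilon^s(1-\epsilon)^{1-s}+\epsilon^{1-s}(1-\epsilon)^s\big),\qquad \beta=-\ln\big(2\sqrt{\epsilon(1-\epsilon)}\big).$$

In a Bernoulli($\rho$) matrix, changing $j$ message bits flips each coded bit with probability $s_j$. Thus the roughly $n^j$ messages at distance $j$ from a message $c$ have codewords that look like noisy copies of $\mathbf Ac$. There is a noise event of probability about $e^{-n\mu(s_j)}$ under which the decoder cannot separate them. We show that no encoder avoids this event, and that random matrices have no more likely way to fail apart from the sphere-packing event.

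### B. The Trade-off Between Sparsity, List Size and Error Exponent

The first theorem holds at every block length.

**Theorem 1.** Let $f$ be any encoder of density at most $\rho$. Let $1\le i\le j\le k/2$ be integers, and suppose that

$$\xi=\frac{j^2}{k(j-i+1)}+\frac{L}{\binom ki}<1.$$

Then

$$-\ln p_e(f,L)\le\frac{n\mu(s_j)+\ln2}{1-\xi}.$$

*Proof:* See Appendix II.

The next theorem matches this bound for random matrices.

**Theorem 2.** For every $s\in(0,1/2]$ and $\delta_0>0$, there is a constant $K=K(W,R,s,\delta_0)$ with the following property. If $\rho n\to\infty$, then with probability $1-e^{-\Omega(n)}$ a Bernoulli($\rho$) matrix satisfies

$$-\tfrac1n\ln p_e(\mathbf A,L)\ge\min\{E_{sp}(R),\mu(s)\}-\delta_0$$

for every $j$ with $s_j\ge s$ and every $L\ge e^{K/\rho}V_{j-1}$.

*Proof:* See Appendix III.

Together they give the main result.

**Theorem 3.** Let $0<R<C$.

(a) If $\rho$ and $j\ge1$ are fixed, $L/n^{j-1}\to\infty$ and $L/n^j\to0$, then

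$$-\tfrac1n\ln p_e\to\min\Big\{E_{sp}(R),\ \mu\Big(\frac{1-(1-2\rho)^j}{2}\Big)\Big\}.$$

(b) If $\rho\to0$, $\rho n\to\infty$ and $\ln L\sim\kappa\rho^{-1}\ln(\rho n)$ with $0<\kappa<\infty$, then

$$-\tfrac1n\ln p_e\to\min\Big\{E_{sp}(R),\ \mu\Big(\frac{1-e^{-2\kappa}}{2}\Big)\Big\}.$$

*Proof:* See Appendix IV.

**Note 1.** These exponents are also attained with at most $\rho k$ ones in *each* row. Take Bernoulli($\rho'$) rows with $\rho'=\rho(1-(\rho k)^{-1/4})$, conditioned on this constraint. By Chebyshev's inequality, a row satisfies the constraint with probability $1-o(1)$. Conditioning therefore multiplies probabilities by at most $e^{o(n)}$, and Theorem 2 still applies.

For ordinary decoding, more standard arguments give the trade-off asked for in [4].

**Theorem 4.** If $L=1$ and $\rho n/\ln n\to\infty$, then

$$(1-o(1))\min\{E_r(R),\rho\beta\}\le-\tfrac1n\ln p_e\le(1+o(1))\min\{E_{sp}(R),\rho\beta\}.$$

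The two sides agree if $R\ge R_{crit}$ or $\rho\beta\le E_r(R)$.

*Proof:* See Appendix V.

**Note 2.** The decoder in [4] samples from the posterior distribution. Its error probability is at most twice the optimum [15], so Theorem 4 holds for it as well. For the BSC with $\epsilon=0.05$ and $R=0.8C$, the parameters plotted in [4], we have $E_{sp}(R)\approx0.0124$. The exponent grows linearly with the density and reaches this value at $\rho\approx0.015$. With a growing list of size $o(n)$, it reaches the same value at $\rho\approx0.0047$.

For $\rho=n^{-\gamma}$ with $0<\gamma<1$, the regime of the conjecture in [4], Theorem 4 gives $-\ln p_e\sim\beta n^{1-\gamma}$. Polynomial lists change only the constant.

**Theorem 5.** Suppose that all $W(y|x)$ are positive, and let $D=\sum_yW(y|0)\ln\frac{W(y|0)}{W(y|1)}$. Let $\rho\to0$ and $\rho n/\ln n\to\infty$. If $j\ge1$ is fixed, $L/n^{j-1}\to\infty$ and $L/n^j\to0$, then

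$$-\ln p_e\sim jD\rho n.$$

*Proof:* See Appendix V.

The same staircase governs adversarial errors. Let $h$ be the binary entropy in bits. Let $\Lambda(f)$ be the largest number of messages whose codewords lie in one Hamming ball of radius $\tau n$.

**Theorem 6.** Let $0<\tau<1/2$ and $0<R<1-h(\tau)$. Let $\Lambda$ be the minimum of $\Lambda(f)$ over encoders of density at most $\rho$.

(a) If $\rho$ is fixed and $s_j<\tau<s_{j+1}$ for some $j\ge0$, then $\Lambda=\Theta(n^j)$.

(b) If $\rho\to0$ and $\rho n\to\infty$, then

$$\ln\Lambda\sim\frac{\ln(\rho n)}{2\rho}\,\ln\frac1{1-2\tau}.$$

A Bernoulli($\rho$) matrix satisfies the same estimates with probability tending to one.

*Proof:* See Appendix IV.

Thus matrices of any fixed density achieve list-decoding capacity with polynomial lists. Unlike the codes with sparse parity checks in [10], they cannot do so with bounded lists once $\tau>\rho$.

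## IV. Binary Erasure Channel

For the BEC with erasure probability $\epsilon$, the function $\mu$ is the constant $\ln(1/\epsilon)$, which is at least $E_{sp}(R)$. The list sizes in Theorem 3 therefore already attain the sphere-packing exponent. The trade-off occurs on the smaller scale $\ln L=\Theta(1/\rho)$.

**Theorem 7.** Consider the BEC with $0<R<1-\epsilon$. Let $\rho n\to\infty$, $\ln L=o(n)$ and $m=\lfloor\log_2L\rfloor+1$. If $L\to\infty$ or $R\ge R_{crit}$, then

$$-\tfrac1n\ln p_e=\min\Big\{E_{sp}(R),\ \big(1-(1-\rho)^m\big)\ln\tfrac1\epsilon\Big\}+o(1).$$

*Proof:* See Appendix VI.

**Note 3.** Let $\rho\to0$ with $\rho n\to\infty$, and fix a target exponent in $(0,E_{sp}(R))$. The logarithm of the required list size has order $1/\rho$ on the BEC and order $\rho^{-1}\ln(\rho n)$ on the BSC.

## V. Conclusions

We determined the best error exponent under a density constraint for the list sizes in Theorems 3 and 7, and for ordinary decoding in the range given by Theorem 4. In each case the random matrices of [4] are optimal among all encoders of the same density. Optimizing the degrees, making the encoder nonlinear or changing the decoder does not improve these exponents.

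We have not determined the exponent on the BSC for bounded $L\ge2$, or for $L$ of order exactly $n^j$. For $L=1$ and $R<R_{crit}$, a gap remains when $\rho\beta>E_r(R)$. Bounded row weights and asymmetric channels are also open. None of the decoders used here is claimed to be efficient.

## Appendix I: Conventions and Standard Bounds

When $\rho n\to\infty$, a Bernoulli($\rho$) matrix has density $(1+o(1))\rho$ in probability. By concavity, $s_j((1+\delta)\rho)\le(1+\delta)s_j(\rho)$. The converse arguments below work at any density, so they apply to such a matrix. By the central limit theorem, its density is at most $\rho$ with probability tending to $1/2$. It therefore suffices to prove the converses for encoders of density at most $\rho$, and achievability for Bernoulli matrices.

We use the list decoding sphere-packing bound [1, Theorem 2] in the following form. If $\ln L=o(n)$, then uniformly over all encoders,

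$$-\ln p_e(f,L)\le nE_{sp}(R)+o(n).\tag{1}$$

For $z\in\{0,1\}^n$ and $y\in\mathcal Y^n$, let $N(z,y)$ be the number of words $z'\in\{0,1\}^n$ with $W(y|z')\ge W(y|z)$. For $\eta>0$, put

$$B(y)=\{z:N(z,y)\le2^{n(1-R-\eta)}\}.$$

Considering the least likely member of $B(y)$ shows that $|B(y)|\le2^{n(1-R-\eta)}$. Any word at least as likely as a member of $B(y)$ is also a member.

**Lemma 1.** If $z$ is transmitted and $Y$ is received, then for every $\lambda\ge0$,

$$\mathbb E\,N(z,Y)^\lambda\le2^{n\lambda}e^{-nE_0(\lambda)},\qquad \mathbb P(z\notin B(Y))\le e^{-nE_{sp}(R+\eta)}.$$

*Proof:* This is Gallager's argument [2]. By symmetry, the distribution of $N(z,Y)$ does not depend on $z$. Bound $N(z,y)$ by $\sum_{z'}(W(y|z')/W(y|z))^{1/(1+\lambda)}$ and average over a uniform $z$. This gives the first inequality. Markov's inequality and optimization over $\lambda$ give the second. ∎

## Appendix II: The Proof of Theorem 1

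Let $U$ be the sum of $j$ independent, uniformly chosen unit vectors in $\{0,1\}^k$. Let $c$ be uniform and independent of $U$. Then $X=c+U$ is a uniform message.

*Step 1: $U$ is hard to list.* The difference $j-|U|$ is at most twice the number of pairs of equal unit vectors, so its mean is at most $j^2/k$. Hence $\mathbb P(|U|<i)\le j^2/(k(j-i+1))$. By symmetry, each vector with weight between $i$ and $j$ has probability at most $1/\binom ki$. Therefore

$$\mathbb P(U\in S)\le\xi\quad\text{whenever }|S|\le L.\tag{2}$$

*Step 2: few coded bits change.* Put $a_r(c)=\mathbb P_U(f_r(c+U)\ne f_r(c))$ and $t_r=d_r/k$. Let $\hat f_r(S)$ be the Fourier coefficients of $(-1)^{f_r}$. They vanish for $|S|>d_r$, and their squares sum to one. Moreover,

$$\mathbb E_c\,a_r(c)=\tfrac12\Big(1-\sum_S\hat f_r(S)^2(1-2|S|/k)^j\Big).$$

If $t_r\le1/2$, this is at most $s_j(t_r)$. If $t_r>1/2$, then $s_j(t_r)=1/2$.

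Let $\phi$ be a concave function on $[0,1]$ that is symmetric about $1/2$. In both cases, Jensen's inequality gives $\mathbb E_c\,\phi(a_r(c))\le\phi(s_j(t_r))$. The function $t\mapsto\phi(s_j(t))$ is concave and nondecreasing, so

$$\sum_r\mathbb E_c\,\phi(a_r(c))\le n\,\phi(s_j).\tag{3}$$

*Step 3: change of measure.* Let $P$ be the true law of $(c,U,Y)$. Define a law $Q$ with the same distribution of $(c,U)$. Under $Q$, given $(c,U)$, the outputs are independent, and $Y_r$ has distribution

$$Q_{c,r}(y)=e^{\mu(a)}\,W(y|b)^{1-a}W(y|b+1)^a,\qquad y\in\mathcal Y_+,$$

where $a=a_r(c)$ and $b=f_r(c)$. Averaging over $U$ gives

$$\mathbb E_U\,D\big(Q_{c,r}\,\|\,W(\cdot|f_r(c+U))\big)=\mu(a_r(c)).$$

By (3) with $\phi=\mu$, we obtain $D(Q\|P)\le n\mu(s_j)$.

Under $Q$, the output $Y$ is independent of $U$ given $c$. By (2), the optimal list decoder for the true channel therefore fails under $Q$ with probability at least $1-\xi$. Data processing, applied to the failure event, gives

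$$D(Q\|P)\ge(1-\xi)\ln\frac1{p_e(f,L)}-\ln2.$$

Combining the two bounds proves the theorem. ∎

## Appendix III: Lemmas 2, 3 and the Proof of Theorem 2

We identify binary vectors with their supports. The first lemma is the usual spreadness argument [13], [14].

**Lemma 2.** Let $0<\delta<1$, and let $G$ be a family of $t$-element subsets of $\{1,\dots,k\}$ with $|G|>\delta^{-t}V_{j-1}$. Then there are a set $S$, an integer $m$ with $j\le m\le t$, and a nonempty family $H$ of $m$-element sets disjoint from $S$, such that:

- $S\cup v\in G$ for every $v\in H$;
- every point lies in fewer than $\delta|H|$ members of $H$.

*Proof:* Choose $S$ maximal under inclusion among the sets contained in at least $\delta^{|S|}|G|$ members of $G$. The empty set is one such set. Let $H=\{v\setminus S:S\subseteq v\in G\}$. Maximality gives the bound on points. All members of $H$ have size $m=t-|S|$, and $|H|>V_{j-1}$, so $m\ge j$. ∎

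Call messages $u_1,\dots,u_\ell$ *$w$-independent* if the sum of every nonempty subcollection has weight greater than $w$.

**Lemma 3.** Fix $\eta,\Delta>0$ and $M\ge1$. There are constants $\ell$ and $K$, depending only on these numbers, such that the following holds.

Let $\rho n\to\infty$ and $w=\ell/\rho$. Let $\mathcal B$ be a family of at most $M^n$ subsets of $\{0,1\}^n$, each of size at most $2^{n(1-R-\eta)}$. With probability $1-e^{-\Omega(n)}$, a Bernoulli($\rho$) matrix has the following properties for every $B\in\mathcal B$, where $\mathcal U_B=\{u:\mathbf Au\in B\}$.

(i) The set $\mathcal U_B$ contains no $\ell$ messages that are $w$-independent, and $|\mathcal U_B|\le2^\ell V_w=e^{o(n)}$.

(ii) Let $j\ge1$ and $\mathcal U\subseteq\mathcal U_B$ with $|\mathcal U|>e^{K/\rho}V_{j-1}$. Then there are a message $c$, an integer $m$ with $j\le m\le k$, and a nonempty set $H$ with $c+H\subseteq\mathcal U$, such that

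$$\sum_{r=1}^n|a_r-s_m|\le\Delta n,\qquad\text{where } a_r=\frac{|\{v\in H:(\mathbf Av)_r=1\}|}{|H|}.$$

*Proof:* Put

$$\theta=1-2\rho,\quad \ell=\Big\lceil\frac{2+\log_2M}{\eta}\Big\rceil,\quad \delta=\min\Big\{\frac12,\frac{\Delta^2}{2\ell}\Big\},\quad K=\ell\Big(2+\ln\frac1\delta\Big).$$

Each row satisfies $\mathbb E(-1)^{(\mathbf Au)_r}=\theta^{|u|}$, with the convention $0^0=1$. Since $w=o(k)$, we have $V_{2w}=e^{o(n)}$.

(i) Let $u_1,\dots,u_\ell$ be $w$-independent. By Fourier inversion, the bits $(\mathbf Au_1)_r,\dots,(\mathbf Au_\ell)_r$ take any prescribed values with probability at most

$$2^{-\ell}(1+2^\ell\theta^w)\le2^{-\ell}(1+2^\ell e^{-2\ell})\le2^{1-\ell}.$$

The rows are independent. Take a union bound over $B$, the $\ell$ messages, and their images in $B$. The probability that some $\mathcal U_B$ contains such messages is at most

$$M^n\,2^{k\ell}\,2^{n\ell(1-R-\eta)}\,2^{n(1-\ell)}\le(2M2^{-\ell\eta})^n\le2^{-n}.$$

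Outside this event, choose a maximal $w$-independent collection in $\mathcal U_B$, possibly empty. It has fewer than $\ell$ members, and every element of $\mathcal U_B$ is within distance $w$ of its span. So $\mathcal U_B$ is covered by at most $2^\ell$ balls of radius $w$. This proves (i).

(ii) By Hoeffding's inequality, except with probability $2V_{2w}e^{-n\delta^2/2}$,

$$\Big|\frac1n\sum_r(-1)^{(\mathbf Au)_r}-\theta^{|u|}\Big|\le\delta\qquad\text{for all }|u|\le2w.\tag{4}$$

We have $e^{K/\rho}\ge2^\ell(w+1)\delta^{-w}$. By the covering in (i), there are a center $c_0$ and an integer $t\le w$ such that more than $\delta^{-w}V_{j-1}$ members of $\mathcal U$ are at distance exactly $t$ from $c_0$. Translate these members by $c_0$ and apply Lemma 2. This gives $S$, $H$ and $j\le m\le w$, with $c+H\subseteq\mathcal U$ for $c=c_0+S$.

Let $v,v'$ be independent and uniform in $H$, and put $b_r=1-2a_r=\mathbb E_v(-1)^{(\mathbf Av)_r}$. Lemma 2 gives $\mathbb E|v\cap v'|\le\delta m$. Since $|v+v'|=2m-2|v\cap v'|$,

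$$\theta^{|v+v'|}\le\theta^{2m}+4\rho\,|v\cap v'|.$$

Apply (4) to $v$ and to $v+v'$, and use $\rho m\le\ell$. This gives

$$\frac1n\sum_rb_r\ge\theta^m-\delta,\qquad \frac1n\sum_rb_r^2\le\theta^{2m}+(4\ell+1)\delta.$$

Hence $\frac1n\sum_r(b_r-\theta^m)^2\le(4\ell+3)\delta$. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_r|a_r-s_m|\le\tfrac12\sqrt{(4\ell+3)\delta}\le\sqrt{2\ell\delta}\le\Delta.\qquad∎$$

**Proof of Theorem 2:** To allow for zero transition probabilities, put $\tilde W(y|b)=W(y|b)+\zeta$ with $\zeta>0$, and let

$$\tilde\mu(a)=-\ln\sum_{y\in\mathcal Y}\tilde W(y|0)^{1-a}\tilde W(y|1)^a.$$

This function is concave and symmetric about $1/2$, and $\tilde\mu(s)\to\mu(s)$ as $\zeta\to0$. Choose the constants in the following order:

- $\zeta$ such that $\tilde\mu(s)\ge\mu(s)-\delta_0/4$;
- $\Delta$ such that $\Delta\omega\le\delta_0/4$, where $\omega=\ln((1+\zeta)/\zeta)$;
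- $\eta$ such that $E_{sp}(R+\eta)\ge E_{sp}(R)-\delta_0/2$.

Apply Lemma 3 to $\mathcal B=\{B(y):y\in\mathcal Y^n\}$, and fix a matrix with properties (i) and (ii).

The decoder lists $L$ most likely messages. Call $(x,y)$ *bad* if $\mathbf Ax\in B(y)$ and the set

$$\mathcal U=\{u:W(y|\mathbf Au)\ge W(y|\mathbf Ax)\}$$

has more than $L$ elements. By Lemma 1, the error probability is at most $e^{-nE_{sp}(R+\eta)}$ plus the probability of a bad pair.

For a bad pair, $\mathcal U\subseteq\mathcal U_{B(y)}$, so (ii) supplies $c$, $m\ge j$ and $H$. Write $z=\mathbf Ac$. Every message in $c+H$ is at least as likely as $x$. Taking the geometric mean over $H$ gives

$$W(y|\mathbf Ax)\le\prod_r\tilde W(y_r|z_r)^{1-a_r}\tilde W(y_r|z_r+1)^{a_r}\le e^{n\Delta\omega}\,G_{c,m}(y),$$

where

$$G_{c,m}(y)=\prod_r\tilde W(y_r|z_r)^{1-s_m}\tilde W(y_r|z_r+1)^{s_m}.$$

The function $G_{c,m}$ does not depend on $H$. Since $s\le s_j\le s_m\le1/2$,

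$$\sum_yG_{c,m}(y)=e^{-n\tilde\mu(s_m)}\le e^{-n\tilde\mu(s)}.$$

By (i), each $y$ belongs to at most $e^{o(n)}$ bad pairs. Therefore

$$2^{-k}\sum_{(x,y)\text{ bad}}W(y|\mathbf Ax)\le2^{-k}e^{o(n)+n\Delta\omega}\sum_{c}\sum_{m=j}^k\sum_yG_{c,m}(y)\le e^{-n(\mu(s)-\delta_0/2)+o(n)}.$$

In the last step, the $2^k$ choices of $c$ cancel the factor $2^{-k}$. Adding the two contributions proves the theorem. ∎

## Appendix IV: The Proofs of Theorems 3 and 6

Suppose $\rho\to0$, $\rho n\to\infty$ and $j=\lfloor\kappa'/\rho\rfloor$ with $\kappa'>0$ fixed. The inequalities $(k/j)^j\le\binom kj\le V_j\le(ek/j)^j$ give

$$\ln\binom kj\sim\ln V_j\sim\frac{\kappa'\ln(\rho n)}{\rho}=o(n),\qquad s_j\to\frac{1-e^{-2\kappa'}}2.\tag{5}$$

**Proof of Theorem 3:** (a) Theorem 1 with $i=j$ has $\xi\to0$. Together with (1), it gives the upper bound on the exponent. For each fixed $K$, we have $e^{K/\rho}V_{j-1}=O(n^{j-1})=o(L)$. Theorem 2 with $s=s_j$ therefore gives the lower bound.

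(b) Take $\kappa<\kappa'<\kappa''$, and put $i=\lfloor\kappa'/\rho\rfloor$ and $j=\lfloor\kappa''/\rho\rfloor$. By (5), $L=o(\binom ki)$. Also $j^2/(k(j-i+1))=O(1/(\rho n))$, so $\xi\to0$. Apply Theorem 1 and (1), and let $\kappa''\downarrow\kappa$.

For the lower bound, take $j=\lfloor\kappa'/\rho\rfloor$ with $\kappa'<\kappa$, and take $0<s<(1-e^{-2\kappa'})/2$. Since $K/\rho=o(\rho^{-1}\ln(\rho n))$, Theorem 2 applies for large $n$. Now let $s$ increase to $(1-e^{-2\kappa})/2$, choosing $\kappa'$ accordingly. ∎

**Proof of Theorem 6:** We use $c$ and $U$ from Appendix II. Let the $r$th coordinate of $y(c)$ be a most probable value of $f_r(c+U)$ given $c$. By (3) with $\phi(a)=\min(a,1-a)$, the mean distance between $f(c+U)$ and $y(c)$ is at most $ns_j$. This distance is therefore at most $\tau n$ with probability at least $1-s_j/\tau$.

For each $c$, at most $\Lambda(f)$ values of $U$ give such a distance. Step 1 of Appendix II then yields

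$$\Lambda(f)\ge\Big(1-\frac{s_j}{\tau}-\frac{j^2}{k(j-i+1)}\Big)\binom ki.\tag{6}$$

For the upper bound, apply Lemma 3 to the Hamming balls of radius $\tau n$, with $\eta=1-h(\tau)-R$ and $M=2$. Suppose $s_{j+1}>\tau+\Delta$, and suppose some ball contains the codewords of more than $e^{K/\rho}V_j$ messages. Then (ii) gives $c$, $H$ and $m\ge j+1$. The mean distance from the center of the ball to the codewords of $c+H$ is at least

$$\sum_r\min(a_r,1-a_r)\ge n(s_m-\Delta)>\tau n,$$

which is a contradiction. Hence

$$\Lambda(\mathbf A)\le e^{K/\rho}V_j.\tag{7}$$

Part (a) follows from (6) with $i=j$ and from (7). For $j=0$ the lower bound is trivial.

For (b), let $\kappa=\frac12\ln\frac1{1-2\tau}$. Use (6) with $i=\lfloor\kappa'/\rho\rfloor$ and $j=\lfloor\kappa''/\rho\rfloor$, where $\kappa'<\kappa''<\kappa$. Use (7) with $j=\lfloor\kappa'/\rho\rfloor$, where $\kappa'>\kappa$. In both cases apply (5) and let $\kappa'\to\kappa$. ∎

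## Appendix V: Lemma 4 and the Proofs of Theorems 4 and 5

By linearity and symmetry, we may assume that the zero message is transmitted. Call $u$ a *competitor* if $W(Y|\mathbf Au)\ge W(Y|0)$. The decoder can fail only if there are more than $L$ competitors, counting $u=0$.

**Lemma 4.** Fix $\delta>0$ and an integer $m_0\ge1$. There is a constant $\ell$ such that, with probability tending to one, a Bernoulli($\rho$) matrix has the following properties.

(a) The probability of a competitor of weight greater than $\ell/\rho$ is at most $e^{-n(E_r(R)-\delta)}$.

(b) If $\rho n/\ln n\to\infty$, the probability of a competitor of weight at least $m_0$ is at most

$$e^{-n(E_r(R)-\delta)}+e^{-(1-\delta)\beta ns_{m_0}}.$$

*Proof:* (a) Put $\eta=\log_2(1+e^{-2\ell})$. If $|u|>\ell/\rho$, then $\mathbb P(\mathbf Au=z)\le2^{-n(1-\eta)}$ for every $z$. Given $Y$, the probability over $\mathbf A$ that such a competitor exists is therefore at most

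$$\big(2^{n(R+\eta-1)}N(0,Y)\big)^\lambda\qquad\text{for every }0\le\lambda\le1.$$

By Lemma 1, the average over $Y$ is at most $e^{-nE_r(R+\eta)}$. Choose $\ell$ large and apply Markov's inequality.

(b) For $1\le m\le\ell/\rho$, we have $s_m\ge(1-e^{-2m\rho})/2\ge m\rho e^{-2\ell}$. Hence $k^m=e^{o(ns_m)}$, uniformly in this range. The Chernoff bound and a union bound show that, with probability tending to one,

$$|\mathbf Au|\ge(1-\delta/2)\,ns_{|u|}\qquad\text{for all }1\le|u|\le\ell/\rho.$$

By the Bhattacharyya bound, $u$ is a competitor with probability at most $e^{-\beta|\mathbf Au|}$. For large $n$, the sum of these bounds over $m_0\le|u|\le\ell/\rho$ is at most $e^{-(1-\delta)\beta ns_{m_0}}$. Part (a) covers the remaining messages. ∎

**Proof of Theorem 4:** The lower bound on the exponent is Lemma 4(b) with $m_0=1$.

For the upper bound, note that some message bit influences at most $\rho n$ coded bits. Reveal all other message bits to the decoder. What remains is a test between $W(\cdot|0)$ and $W(\cdot|1)$ from at most $\rho n$ observations. By Chernoff's theorem [16], its error probability is at least $e^{-(\beta+o(1))\rho n}$. Combine this with (1). ∎

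**Proof of Theorem 5:** Here $\mu(0)=0$ and $\mu'(0)=D$, so $\mu(s_j)\le Ds_j\le jD\rho$. Theorem 1 with $i=j$ gives the upper bound on $-\ln p_e$.

For the lower bound, fix $m_0$ with $m_0\beta>2jD$. Since $s_{m_0}\sim m_0\rho$ and $\rho\to0$, Lemma 4(b) with small $\delta$ shows that competitors of weight at least $m_0$ occur with probability at most $e^{-jD\rho n}$ for large $n$.

Fix an integer $t\ge2$, and suppose there are more than $L$ competitors of weight below $m_0$. More than $L/m_0$ of them have the same weight. Since $L/V_{j-1}\to\infty$, Lemma 2 applies with $\delta=1/(tm_0)$. Any set of fewer than $tm_0$ points misses some member of $H$, so we can choose $t$ pairwise disjoint members greedily.

This gives competitors $c+v_1,\dots,c+v_t$, where $|c|<m_0$ and the $v_i$ are disjoint with a common weight $m$, $j\le m<m_0$. The number of such configurations is polynomial in $n$, hence $e^{o(\rho n)}$.

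For a fixed configuration, let $a_r$ be the fraction of indices $i$ with $(\mathbf Av_i)_r=1$. The probability that all $t$ messages are competitors is at most

$$\sum_y\prod_{i=1}^tW\big(y|\mathbf A(c+v_i)\big)^{1/t}=\exp\Big(-\sum_r\mu(a_r)\Big).$$

Among any $tm$ given columns, the number of rows with exactly one 1 is binomial with mean $(1-o(1))tm\rho n$. By the Chernoff bound and a union bound, with probability tending to one this number is $(1-o(1))tm\rho n$ for all such sets of columns.

Apply this to the columns in $v_1\cup\dots\cup v_t$. Each such row has $a_r=1/t$, and $\mu\ge0$ on the other rows. Hence

$$-\ln p_e\ge(1-o(1))\,j\rho n\,t\mu(1/t).$$

Finally, $t\mu(1/t)\uparrow D$ as $t\to\infty$. ∎

## Appendix VI: The Proof of Theorem 7

Write $q_a=1-(1-\rho)^a$, and fix $\delta>0$.

*Converse.* Draw $m'=\lfloor(1+\delta)m\rfloor$ message positions independently and uniformly. By concavity, the expected number of coded bits that depend on at least one of them is at most $nq_{m'}\le(1+\delta)nq_m$. The probability of drawing fewer than $m$ distinct positions is at most

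$$\frac{m'^2}{k(m'-m+1)}=O(m/k)=o(1).$$

So there are $m$ message bits that together influence at most $(1+\delta+o(1))nq_m$ coded bits.

Reveal the other message bits. If all these coded bits are erased, then $2^m$ messages remain equally likely, and the decoder fails with probability at least $1-L2^{-m}\ge2^{-m}$. Since $m=o(n)$ and $\delta$ is arbitrary,

$$-\ln p_e\le nq_m\ln(1/\epsilon)+o(n).$$

Combine this with (1).

*Achievability.* Transmit zero. Let $F$ be the set of erased rows, and let $\mathcal K_F$ be the kernel of the remaining rows. The decoder can fail only if $\dim\mathcal K_F\ge m$.

*Step 1: reduction to a small support.* We show the following for a suitable constant $\ell$ and $w=\ell/\rho$. Outside a channel event of probability at most $e^{-n(E_{sp}(R)-\delta)}$, failure implies that $\mathcal K_F$ has a subspace of dimension at least $a$ supported on at most $3\ell w$ positions. Here $a$ is deterministic and $q_a=q_m-o(1)$.

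Suppose first that $R\ge R_{crit}$, so that $E_r(R)=E_{sp}(R)$. By Lemma 4(a), we may assume that every member of $\mathcal K_F$ has weight at most $w$. The mean weight in a subspace is half the size of its support, so the support has size at most $2w$. Take $a=m$.

Suppose instead that $L\to\infty$. By Lemma 1 with small $\eta$, we may assume that $0\in B(Y)$. Then $\mathcal K_F\subseteq\mathcal U_{B(Y)}$. By Lemma 3(i), $\mathcal K_F$ contains no $\ell$ messages that are $w$-independent.

Let $\mathcal K'$ be the span of the members of $\mathcal K_F$ of weight at most $w$. Messages in $\mathcal K_F$ that are linearly independent modulo $\mathcal K'$ are $w$-independent. Hence $\dim\mathcal K'\ge m-\ell$.

Assume that the support of $\mathcal K'$ has more than $3\ell w$ positions. Add its generators of weight at most $w$ one at a time, ending a stage as soon as the support has grown by more than $2w$ during that stage. Each stage adds at most $3w$ positions, so at least $\ell$ stages are completed.

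At the end of stage $i$, a uniform element of the current span has on average more than $w$ ones among the positions added in that stage. Choose $v_i$ with more than $w$ ones there. The vectors $v_1,\dots,v_{i-1}$ vanish on those positions. Thus $v_1,\dots,v_\ell$ are $w$-independent, a contradiction.

We may therefore take $a=m-\ell$. Indeed,

$$q_m-q_a\le\ell\rho(1-\rho)^a\le\frac{\ell}{a+1}\to0.$$

*Step 2: subspaces with small support.* Let $T$ be a set of columns and $S$ a set of rows, each of size at most $3\ell w=o(n)$. There are $e^{o(n)}$ such pairs. Let $\mathcal K(T,S)$ be the space of messages supported on $T$ and orthogonal to the rows in $S$.

Condition on the rows in $S$, and suppose that $\dim\mathcal K(T,S)\ge a$. Each other row is orthogonal to this space with probability at most $(1-\rho)^a$. To see this, put a basis in reduced echelon form and condition on the entries of the row outside the pivot positions. Each pivot entry must then take one prescribed value. This is Odlyzko's argument [17].

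By Hoeffding's inequality and a union bound, the following holds with probability $1-e^{-\Omega(n)}$. For every pair with $\dim\mathcal K(T,S)\ge a$, at least $n(q_a-\delta)-o(n)$ rows are not orthogonal to $\mathcal K(T,S)$.

Now let $T$ be the support found in Step 1. Choose a set $S$ of at most $|T|$ unerased rows whose restrictions to $T$ span the restrictions of all unerased rows. Then $\mathcal K(T,S)$ consists of the members of $\mathcal K_F$ supported on $T$. It has dimension at least $a$, and every row not orthogonal to it is erased. A union bound over $(T,S)$ gives

$$p_e(\mathbf A,L)\le e^{-n(E_{sp}(R)-\delta)}+e^{o(n)}\,\epsilon^{\,n(q_m-\delta)}.$$

Since $\delta$ is arbitrary, the theorem follows. ∎
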